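# MMD Gradient Flow: Traps for Every Smooth Characteristic Kernel, and Global Convergence by Shaped Noise Injection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the Wasserstein gradient flow of the maximum mean discrepancy (MMD) can be made globally convergent, either by a good choice of smooth kernel or by injecting noise in the gradient. The first is impossible. In dimension at least two, for every bounded smooth characteristic kernel, each target in an open dense set admits an open set of initializations from which the flow stays away from it. For a generic target, even local convergence fails. The second is possible once the noise is allowed to be non-Gaussian. For every translation-invariant $C^2$ characteristic kernel on the torus, we give an explicit, target-independent schedule under which noise injection converges from every initialization to every square-integrable density. No assumption is made on the trajectory. For Matérn kernels and Sobolev targets, polynomially many particles and iterations suffice.

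## 1 Introduction

We study the flow introduced by Arbel, Korba, Salim and Gretton [1], which moves a distribution $\nu$ towards a target $\mu$ by steepest descent of the MMD in the Wasserstein geometry. It is an idealized model of generative training with a kernel critic. It also describes gradient descent on a wide two-layer network in the student-teacher setting.

Two questions were left open in [1]. The first is whether the flow reaches its target. Global optimality results exist for networks that are homogeneous in a parameter [6], but [1] observes that this structure is unavailable for characteristic kernels. Convergence is proved there only when a negative Sobolev distance stays bounded along the flow. The second question concerns the remedy proposed in [1], which evaluates the gradient at a randomly perturbed position. Unlike diffusion, this noise injection keeps the target as a fixed point. Its guarantee, however, assumes a gradient dominance inequality at every iterate, and conditions of this type persist in later work [3, 11].

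Progress since then has concerned particular kernels or targets:

- For the singular Coulomb kernel on the torus, the flow converges globally [2, 7].
- For smoother Sobolev kernels, [7] proves local convergence to regular positive densities and leaves global convergence open. Obstructions to uniform rates for energy kernels are given in [15].
- For the uniform target, [12] proves global convergence for a large class of kernels.
- On the line, the weighted Gaussian MMD has a benign landscape once there are enough particles [13].
- Spurious local minima are known for ReLU networks of a fixed width [17]. Such minima need not survive when particles can split, as they can in the flow.

Other guarantees come from changing the discrepancy [4, 19], letting mass jump [9, 16], or annealing a diffusion, which gives a logarithmic rate [5].

Our first contribution is a negative answer to the first question for **every** bounded smooth characteristic kernel in dimension $d\ge2$ (Theorem 4). The kernel need not be radial or translation invariant. The failure is stable under perturbation of both distributions, so it occurs for smooth positive densities and for arbitrarily many particles.

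Our second contribution is a convergence theorem for noise injection with no condition on the iterates (Theorems 5 and 7). We work on the torus and keep the kernel and the form of the update in [1], but choose the law of the noise. Gaussian noise smooths the kernel further. A suitable non-Gaussian noise deconvolves it, so that the mean update becomes that of a regularized Coulomb energy. To our knowledge both results are new.

Several ingredients come from earlier work. The traps use the flat limit of kernel interpolation [10] and a perturbation of a sum of squares vanishing on a grid, a device that goes back to Hilbert (see [14]). The noise law is modelled on deconvolution kernels [18]. We aim for the Coulomb energy because of Earnshaw's principle, as in [2, 7]. Gradient noise is known to escape saddles when it is correlated with directions of negative curvature [8], and [20] studies saddle escape in Wasserstein space. Here the correlation follows from the form of the noise, and our estimate is uniform in the number of particles.

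## 2 The MMD flow and its discretizations

Let $\mathcal X$ be $\mathbb R^d$ or the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. We equip the set $\mathcal P_2(\mathcal X)$ of probability distributions with finite second moment with the distance $W_2$. Let $k$ be a kernel with RKHS $\mathcal H$ and feature map $\Phi(x)=k(x,\cdot)$. Our assumptions are listed in Appendix A: (A) is boundedness and smoothness, (B) says that $k$ is characteristic, and (C) is the translation-invariant setting on the torus. The witness function and the loss are
$$f_{\mu,\nu}=\int\Phi\,d(\nu-\mu),\qquad \mathcal F(\nu)=\tfrac12\|f_{\mu,\nu}\|_{\mathcal H}^2=\tfrac12\mathrm{MMD}^2(\mu,\nu).$$

**Flow and Euler scheme.** These are defined by
$$\dot X_t=-\nabla f_{\mu,\nu_t}(X_t),\qquad X_t\sim\nu_t,\tag{1}$$
$$X_{n+1}=X_n-\gamma\nabla f_{\mu,\nu_n}(X_n),\qquad X_n\sim\nu_n.\tag{2}$$
We use the following facts from [1, Propositions 1, 2 and 4]. If $\nabla k$ is $L$-Lipschitz, then (1) has a unique solution, and $\mathcal F$ is non-increasing along (1) and along (2) for $0<\gamma\le 2/(3L)$. These facts apply on the torus by lifting to $\mathbb R^d$. We always take $\gamma$ in this range in (2).

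**Noise injection.** Given independent random vectors $Z_n$, the noisy scheme is
$$X_{n+1}=X_n-\gamma_n\nabla f_{\mu,\nu_n}(X_n+Z_n),\qquad X_n\sim\nu_n.\tag{3}$$
The choice in [1] is $Z_n=\beta_nU_n$ with $U_n$ standard Gaussian.

## 3 Non-convergence of the MMD flow

### 3.1 Local minima for an arbitrary kernel

**Definition 1.** A pair $(\nu^*,\mu^*)$ is a *trap* if $\nu^*$ is finitely supported and, at each of its atoms, $\nabla f_{\mu^*,\nu^*}=0$ and $\nabla^2f_{\mu^*,\nu^*}\succ0$.

In a trap the witness is nonzero, and neither moving nor splitting the atoms slightly can decrease the loss. At small scales a smooth witness looks like a polynomial, so we begin with a statement that involves no kernel. Let $\Pi_8$ be the space of polynomials of degree at most 8 on $\mathbb R^d$.

**Proposition 1.** *Let $d\ge2$. There exist $p\in\Pi_8$ and a finite set $S$ of nondegenerate local minima of $p$ such that the map $q\mapsto(q(z),\nabla q(z))_{z\in S}$ is injective on $\Pi_8$.*

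The proof is in Appendix B.1. The statement is false for $d=1$, where $p$ has at most four local minima and $\prod_{z\in S}(x-z)^2$ lies in the null space. Injectivity means that changing the weights and positions of atoms on $S$ can move their moments up to degree 8 in any direction. We use this freedom to make the witness look like $p$, whatever the kernel.

**Proposition 2.** *Let $d\ge2$ and assume (A). Let $\bar\mu=\sum_{j=1}^J\bar w_j\delta_{y_j}$ be a probability distribution with positive weights, and suppose that*
$$\{\partial^\alpha\Phi(y_j):\ 1\le|\alpha|\le8,\ 1\le j\le J\}\ \text{ is linearly independent.}\tag{4}$$
*Then there are traps arbitrarily close to $(\bar\mu,\bar\mu)$. If (B) also holds, such distributions $\bar\mu$ are dense in $\mathcal P_2(\mathcal X)$.*

A proof is given in Appendix B.2.

### 3.2 Failure of global convergence

**Definition 2.** A pair $(\nu_0,\mu)$ is *robustly trapped* if it has a neighbourhood in $\mathcal P_2(\mathcal X)^2$ and a constant $c>0$ such that, for every initialization and target in that neighbourhood, $\mathcal F\ge c$ at all times along (1) and (2).

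Such a neighbourhood contains initializations with full support. The next proposition, proved in Appendix B.3, shows that their stray mass cannot release a trap.

**Proposition 3.** *Under (A), every trap is robustly trapped.*

**Theorem 4.** *Let $d\ge2$ and let $k$ be any kernel satisfying (A) and (B).*

1. *For every $\bar\mu\in\mathcal P_2(\mathcal X)$, there are robustly trapped pairs arbitrarily close to $(\bar\mu,\bar\mu)$. They can be taken to be pairs of smooth positive densities.*
2. *The targets that belong to a robustly trapped pair form an open dense set.*
3. *For every $\mu$ in a dense $G_\delta$ set, there are initializations $\nu_0$ arbitrarily close to $\mu$ such that $(\nu_0,\mu)$ is robustly trapped.*

The proof is in Appendix B.3. Empirical measures of large samples from a robustly trapped pair lie in its neighbourhood with probability tending to one, so adding particles does not help. The negative Sobolev condition of [1, Proposition 7] fails for all these pairs. Part 2 cannot be extended to all targets, because of the convergence to the uniform target in [12].

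**Neural networks.** A neuron $\psi(z,x)$ with input $z$ and parameter $x\in\mathbb R^d$, $d\ge2$, gives the kernel $k(x,x')=\mathbb E_z[\psi(z,x)\psi(z,x')]$, which need not be characteristic. Under (A), Propositions 2 and 3 with $J=1$ give an alternative. Either training fails for an open set of teachers and initializations, or at every $x$ the neuron satisfies a nontrivial identity
$$\sum_{1\le|\alpha|\le8}a_\alpha(x)\,\partial_x^\alpha\psi(\cdot,x)=0.$$
Linearity in one parameter is an identity of this kind. Some degeneracy of the features is therefore necessary for global convergence.

## 4 A globally convergent noise injection

### 4.1 The noisy update as a deconvolution

Suppose that $k(x,y)=\kappa(x-y)$ and that $Z$ has a symmetric law $\eta$. The mean of $\nabla f_{\mu,\nu}(x+Z)$ is then the gradient of the witness for the kernel $\kappa*\eta$. If $\eta$ is a centred Gaussian or a mixture of such, this kernel inherits (A) and (B) from $\kappa$, and Theorem 4 applies to the averaged dynamics. We therefore use other laws, and let them vary.

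From now on we assume (C), and write $h[\xi]$, $\xi\in\mathbb Z^d$, for the Fourier coefficients of $h$. For an integer $B\ge2$, define the Fejér kernel $\rho_B$ and the regularized Coulomb kernel $K_B$ by
$$\rho_B[\xi]=\prod_{j=1}^d\Big(1-\frac{|\xi_j|}B\Big)_+,\qquad K_B[\xi]=\frac{\rho_B[\xi]}{4\pi^2|\xi|^2}\quad(\xi\ne0),\qquad K_B[0]=0.$$
Thus $-\Delta K_B=\rho_B-1$. The noise density is
$$\eta_B(z)=1+\frac1{A_B}\sum_{\xi\ne0}\frac{K_B[\xi]}{\kappa[\xi]}\cos(2\pi\xi\cdot z),\qquad A_B=2\sum_{\xi\ne0}\frac{K_B[\xi]}{\kappa[\xi]}.$$
Both sums are finite, $\int\eta_B=1$, and $\frac12\le\eta_B\le\frac32$. The constant term makes $\eta_B$ positive and contributes nothing to the mean gradient. Comparing Fourier coefficients gives
$$\mathbb E_{Z\sim\eta_B}\nabla f_{\mu,\nu}(x+Z)=A_B^{-1}\,\nabla K_B*(\nu-\mu)(x).\tag{5}$$

With a constant $C_0=C_0(d,\kappa)\ge1$ fixed in Appendix C.1, set
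$$\Lambda_B=\lceil C_0(A_B+B^{d+1})\rceil,\qquad \gamma(B)=A_B\Lambda_B^{-260},\qquad n(B)=\Lambda_B^{516}.$$
The exponents are chosen to keep the proof short. The schedule runs through stages $B=2,4,8,\dots$. Stage $B$ consists of $n(B)$ iterations of (3) with step size $\gamma(B)$ and noise law $\eta_B$.

**Theorem 5.** *Assume (C). For every $\nu_0$ and every target $\mu$ with a density in $L^2(\mathbb T^d)$, this schedule gives $W_1(\nu_n,\mu)\to0$, and hence $\mathcal F(\nu_n)\to0$. If the density lies in $H^\tau$ for some $\tau>0$, then:*

1. *$W_1(\nu_n,\mu)=O(n^{-c})$ for some $c>0$ when $\kappa[\xi]$ is bounded below by a constant times a power of $|\xi|$, as for Matérn kernels;*
2. *$W_1(\nu_n,\mu)=O((\log n)^{-c})$ for some $c>0$ for the periodized Gaussian kernel.*

The proof is in Appendix C.5. For the Gaussian kernel the logarithm cannot be avoided, even for uniformly Lipschitz densities.

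**Proposition 6.** *Assume (C). Let $\nu_0$ be uniform, and let $\mu$ have density $1+j^{-1}\cos(2\pi jx_1)$ for an integer $j\ge1$. For any noise laws and any step sizes in $[0,1]$, the scheme (3) satisfies*
$$W_1(\nu_n,\mu)\ge\frac1{4\pi j^2}-8\pi n\sum_{l\ge1}lj\,\kappa[(lj,0,\dots,0)].$$

For the Gaussian kernel, taking $j$ to be a large multiple of $\sqrt{\log n}$ gives a worst-case error of at least $c/\log n$. The proof is also in Appendix C.5.

### 4.2 The sample-based scheme

Let $\hat\mu$ be either $\mu$ or the empirical distribution of $M$ independent samples from it. Let $\hat\nu_n$ be the empirical distribution of $N$ particles updated by
$$X_{n+1}^i=X_n^i-\gamma(B)\,\nabla f_{\hat\mu,\hat\nu_n}(X_n^i+Z_n^i),\qquad Z_n^i\overset{\text{i.i.d.}}{\sim}\eta_B.\tag{6}$$
We measure the regularity of the target by
$$\varepsilon_\mu(B)=\inf_g\ \|g\|_2\Big(\|g\|_2\|\mu-g\|_2+(1+\operatorname{Lip}g)B^{-1/2}\Big)^{\frac1{2d+4}},$$
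where $g$ ranges over Lipschitz probability densities.

Let $\varphi_r$ be a smooth nonnegative mollifier of width $r\le1$. Then $g=\mu*\varphi_r$ satisfies $\|g\|_2\le\|\mu\|_2$ and $\operatorname{Lip}g\le Cr^{-d-1}$. Moreover $\|\mu-g\|_2\to0$ as $r\to0$, at rate $r^{\min(\tau,1)}$ if $\mu\in H^\tau$. Hence $\varepsilon_\mu(B)\to0$ for every $\mu\in L^2$, and it decays as a power of $B$ for $\mu\in H^\tau$.

**Theorem 7.** *Assume (C), and let $\mu\in L^2$, $M\ge B^{d+1}$ and $N\ge\Lambda_B^{110}$. For arbitrary initial positions and every $n\ge n(B)$, the scheme (6) satisfies*
$$\mathbb E\,W_1(\hat\nu_n,\mu)\le C\,\varepsilon_\mu(B),$$
*where $C$ depends only on $d$.*

The bound holds for the last iterate and does not deteriorate with time. The proof, in Appendices C.2 to C.4, has two parts. The fluctuations of the gradient keep particles away from points where the Coulomb potential has negative curvature. A configuration that avoids such points has no local excess of mass, and so it is close to the target.

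Singular targets can be treated by jittering the samples, that is, by applying Theorem 7 to $\mu*\varphi_r$. The error is then at most $Cr+Cr^{-d/2}(r^{-d-1}B^{-1/2})^{1/(2d+4)}$. For $r=B^{-c}$ with $c=c(d)$ small, this is $O(B^{-c})$ uniformly over all probability distributions. With a Matérn kernel in fixed dimension, every target is therefore reached to accuracy $\epsilon$ with a number of samples, particles and iterations polynomial in $1/\epsilon$.

## 5 Conclusion

In dimension at least two, no bounded smooth characteristic kernel gives a globally convergent MMD flow. For translation-invariant kernels on the torus, noise injection restores convergence without biasing the optimum or teleporting mass.

Both results have limits. The traps can be shallow, and we do not estimate how often a standard initialization finds one. The noise is spread over the whole torus, and our exponents are far from practical. We have not treated noise injection on $\mathbb R^d$, or general time-varying Gaussian schedules.

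## References

[1] M. Arbel, A. Korba, A. Salim, A. Gretton. Maximum mean discrepancy gradient flow. NeurIPS, 2019.

[2] S. Boufadène, F.-X. Vialard. On the global convergence of Wasserstein gradient flow of the Coulomb discrepancy. arXiv:2312.00800.

[3] Z. Chen, T. Karvonen, H. Kanagawa, F.-X. Briol, C. J. Oates. Stationary MMD points. arXiv:2505.20754.

[4] Z. Chen, A. Mustafi, P. Glaser, A. Korba, A. Gretton, B. K. Sriperumbudur. (De)-regularized maximum mean discrepancy gradient flow. arXiv:2409.14980.

[5] L. Chizat. Mean-field Langevin dynamics: exponential convergence and annealing. TMLR, 2022.

[6] L. Chizat, F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. NeurIPS, 2018.

[7] L. Chizat, M. Colombo, R. Colombo, X. Fernández-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977.

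[8] H. Daneshmand, J. Kohler, A. Lucchi, T. Hofmann. Escaping saddles with stochastic gradients. ICML, 2018.

[9] A. Desai, J. Liu, S. Roplekar, M. Rosenzweig. A jump-modified Wasserstein gradient flow for maximum mean discrepancy with energy kernels. arXiv:2610.29007.

[10] T. A. Driscoll, B. Fornberg. Interpolation in the limit of increasingly flat radial basis functions. Comput. Math. Appl., 2002.

[11] S. S. Kang, L. Sharrock, X. Cheng, F.-X. Briol, Z. Chen. A gradient flow perspective on minimum MMD estimation. arXiv:2607.03871.

[12] Z. Lin, P. Rigollet. Sharp convergence of Wasserstein gradient flows for spectrally nonnegative interaction energies. arXiv:2609.27008.

[13] T. J. Logarajah, J. Knoblauch, L. Sharrock. On the optimisation landscape of overparameterised weighted MMD. arXiv:2610.19861.

[14] B. Reznick. Some concrete aspects of Hilbert's 17th problem. Contemp. Math. 253, 2000.

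[15] M. Rosenzweig, D. Slepčev, L. Wang. Wasserstein gradient flows of maximum mean discrepancy with energy kernels. arXiv:2608.01182.

[16] G. Rotskoff, S. Jelassi, J. Bruna, E. Vanden-Eijnden. Global convergence of neuron birth-death dynamics. ICML, 2019.

[17] I. Safran, O. Shamir. Spurious local minima are common in two-layer ReLU neural networks. ICML, 2018.

[18] L. A. Stefanski, R. J. Carroll. Deconvoluting kernel density estimators. Statistics, 1990.

[19] C. Tian, B. K. Sriperumbudur, A. Gretton, Z. Chen. Sobolev regularized MMD gradient flow. arXiv:2605.11884.

[20] N. Yamamoto, J. Kim, T. Suzuki. Hessian-guided perturbed Wasserstein gradient flows for escaping saddle points. NeurIPS, 2025.

---

Appendix A lists the assumptions. Appendix B constructs the traps of Section 3, and Appendix C analyses the noisy scheme of Section 4.

## A Assumptions on the kernel

**(A)** The map $\Phi:\mathcal X\to\mathcal H$ is $C^{16}$, and $\Phi$ and its first two derivatives are bounded.

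**(B)** The kernel is characteristic: $f_{\mu,\nu}=0$ implies $\nu=\mu$.

**(C)** $\mathcal X=\mathbb T^d$ and $k(x,y)=\kappa(x-y)$, with $\kappa\in C^2$ and $\kappa[\xi]>0$ for all $\xi\ne0$.

Gaussian kernels, inverse multiquadric kernels and Matérn kernels of high enough order satisfy (A) and (B). Under (A), $\nabla k$ is Lipschitz, and $\partial^\alpha f(x)=\langle f,\partial^\alpha\Phi(x)\rangle_{\mathcal H}$ for $f\in\mathcal H$. In particular, $\|f\|_{\mathcal H}$ controls $f$ in $C^2$ globally and in $C^{16}$ locally.

## B Construction of traps

### B.1 The polynomial

*Proof of Proposition 1.* Let $u(t)=(t^2-1)(t^2-4)$, $U(t)=\int_0^tu$ and $\Gamma=\{\pm1,\pm2\}^d$. With indices taken modulo $d$, set
$$p(x)=\sum_{i=1}^du(x_i)^2+\epsilon\sum_{i=1}^dx_i^2\,U(x_{i+1})\ \in\Pi_8.$$
For $\epsilon=0$, each $z\in\Gamma$ is a nondegenerate minimum. For small $\epsilon>0$, the implicit function theorem gives nondegenerate local minima $z^\epsilon=z+O(\epsilon)$. Let $S$ be the set of these points.

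The equation $\partial_ip(z^\epsilon)=0$ yields $u(z_i^\epsilon)=-\epsilon z_iU(z_{i+1})/u'(z_i)+O(\epsilon^2)$. On $\{\pm1,\pm2\}$ we have $t/u'(t)=(2t^2-5)/18$ and $U(t)=-\frac23t^3+\frac{16}5t$. Therefore
$$u(z_i^\epsilon)=\epsilon h_i(z)+O(\epsilon^2),\qquad h_i(x)=\frac{2x_i^2-5}{18}\Big(\frac23x_{i+1}^3-\frac{16}5x_{i+1}\Big).\tag{7}$$
The only term of $h_i$ of degree above 4 is $\frac2{27}x_i^2x_{i+1}^3$. These $d$ monomials are distinct.

Call a polynomial *reduced* if it has degree at most 3 in each variable. Since $d\ge2$, each $h_i$ is reduced. A reduced polynomial is determined by its values on $\Gamma$. Its coefficients are therefore bounded by a constant times its maximum on $S$, uniformly for small $\epsilon$. Dividing by the $u(x_i)$, we can write any $q\in\Pi_8$ uniquely as
$$q=a_0+\sum_ja_j\,u(x_j)+\sum_{i,j}c_{ij}\,u(x_i)u(x_j),$$
where $a_0,\dots,a_d$ are reduced, $\deg a_j\le4$ for $j\ge1$, and $(c_{ij})$ is a constant symmetric matrix. Then
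$$\partial_jq=\partial_ja_0+\sum_iu(x_i)\,\partial_ja_i+u'(x_j)\Big(a_j+2\sum_ic_{ij}u(x_i)\Big).$$

Suppose that $\|q\|=1$ and that $q$ and $\nabla q$ vanish on $S$. By (7), $q=0$ on $S$ gives $\|a_0\|=O(\epsilon)$. Next, $\partial_jq=0$ gives $\|a_j\|=O(\epsilon)$. Returning to $q=0$, we get $\|a_0\|=O(\epsilon^2)$. Returning to $\partial_jq=0$, we find that the reduced polynomial
$$a_j/\epsilon+2\sum_ic_{ij}h_i$$
is $O(\epsilon)$ on $\Gamma$. Its coefficient of $x_i^2x_{i+1}^3$ is $\frac4{27}c_{ij}$, so $c_{ij}=O(\epsilon)$. Hence $\|q\|=O(\epsilon)$, a contradiction for small $\epsilon$. ∎

### B.2 Realizing the polynomial as a witness

**Lemma 8.** *Assume (A) and (B). Let $V\subset\mathcal H$ be a finite-dimensional subspace. Every nonempty open set contains a point $y$ at which the vectors $\partial^\alpha\Phi(y)$, $1\le|\alpha|\le8$, are linearly independent modulo $V$.*

*Proof.* Let $\Psi$ be the projection of $\Phi$ on $V^\perp$, and suppose that the vectors $\partial^\alpha\Psi(y)$ are dependent throughout the open set. Near a point where their rank is maximal, a fixed subfamily is a basis of their span. Express one of the remaining vectors in this basis by inverting the Gram matrix. On a ball $\Omega$, this gives a relation $\sum_\alpha a_\alpha\partial^\alpha\Psi=0$ with $C^8$ coefficients, one of which equals 1.

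For $\chi\in C_c^\infty(\Omega)$, set $\sigma_\chi=\sum_\alpha(-1)^{|\alpha|}\partial^\alpha(a_\alpha\chi)$. This function is continuous and has integral zero. Integration by parts gives $\int\Psi\sigma_\chi=0$, that is, $\int\Phi\sigma_\chi\in V$.

Every ball in $\Omega$ supports some $\chi$ with $\sigma_\chi\ne0$. Otherwise $\sum a_\alpha\partial^\alpha$ would annihilate all smooth functions on that ball. Using disjoint balls, we see that the $\sigma_\chi$ span an infinite-dimensional space. By (B), the map $\sigma\mapsto\int\Phi\sigma$ is injective on this space. Its image lies in $V$, a contradiction. ∎

*Proof of Proposition 2.* By Lemma 8, we can move the atoms of any finitely supported distribution one after another, by arbitrarily small amounts, so that (4) holds. This proves density.

Now fix $\bar\mu$ satisfying (4), and take $p$ and $S$ from Proposition 1. Choose disjoint closed balls $O_i$ centred at the points of $S$. We take them so small that $\nabla^2p\succ0$ on each, and that injectivity persists for every choice of one point in each ball. A *configuration* is a family $\mathbf z=(z_{ji})$ with $1\le j\le J$ and $z_{ji}\in O_i$. For $\delta>0$, put $x_{ji}=y_j+\delta z_{ji}$. All estimates below are uniform in $\mathbf z$.

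*Step 1: difference formulas.* For each $j$, the map $q\mapsto(q(z_{ji}),\nabla q(z_{ji}))_i$ has a left inverse that is continuous in $\mathbf z$, namely its pseudoinverse. Given a function $g$, apply this inverse to the values and gradients of $g(y_j+\delta\,\cdot)$, and call the resulting polynomial $q_j$. For $1\le|\alpha|\le8$, define
$$D_{j\alpha}g=\delta^{-|\alpha|}\partial^\alpha q_j(0).$$
This is a linear combination of the values and gradients of $g$ at the points $x_{ji}$. It equals $\partial^\alpha g(y_j)$ for $g\in\Pi_8$, and in particular it vanishes on constants. Taylor's formula gives
$$D_{j\alpha}\Phi=\partial^\alpha\Phi(y_j)+O(\delta^{9-|\alpha|})\quad\text{in }\mathcal H.$$

*Step 2: prescribing derivatives.* The matrix with entries $\langle D_{j\alpha}\Phi,\partial^\beta\Phi(y_l)\rangle_{\mathcal H}$ is within $O(\delta)$ of the Gram matrix of the family (4), which is invertible. For small $\delta$, there is thus a unique combination $D=\sum c_{j\alpha}D_{j\alpha}$ such that $g=D\Phi\in\mathcal H$ satisfies
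$$\partial^\beta g(y_l)=\delta^{8-|\beta|}\partial^\beta p(0),\qquad 1\le|\beta|\le8,\quad 1\le l\le J.$$
The coefficients $c_{j\alpha}$ are bounded and continuous in $\mathbf z$, so $\|g\|_{\mathcal H}=O(1)$. By Taylor's formula again,
$$\delta^{-8}\big(g(y_l+\delta\,\cdot)-g(y_l)\big)=p-p(0)+O(\delta)\quad\text{in }C^2(O_i).\tag{8}$$

*Step 3: the two distributions.* Fix a small $\delta$. Write $D\Phi=\sum_{j,i}\big(a_{ji}\Phi(x_{ji})+b_{ji}\cdot\nabla\Phi(x_{ji})\big)$. Since $D$ vanishes on constants, $\sum a_{ji}=0$. Put $w_{ji}=\bar w_j/|S|$ and
$$\nu_{\mathbf z}=\sum_{j,i}w_{ji}\,\delta_{x_{ji}},\qquad \mu_{\mathbf z}=\sum_{j,i}(w_{ji}-ta_{ji})\,\delta_{x_{ji}-tb_{ji}/w_{ji}}.$$
For small $t>0$ these are probability distributions, and their witness is $f_{\mathbf z}=tg+O(t^2)$ in $\mathcal H$.

*Step 4: a fixed point.* Take $\delta$ small, and then $t$ small. By (8), the function $t^{-1}\delta^{-8}f_{\mathbf z}(y_j+\delta\,\cdot)$ is, up to a constant, as close to $p$ in $C^2(O_i)$ as we wish. It is therefore strongly convex on $O_i$, with a unique minimizer $z'_{ji}$ lying in the interior. The map $\mathbf z\mapsto\mathbf z'$ is continuous, so Brouwer's theorem gives a fixed point. At that point, every atom of $\nu_{\mathbf z}$ is a nondegenerate local minimum of $f_{\mathbf z}$, so $(\nu_{\mathbf z},\mu_{\mathbf z})$ is a trap. Both distributions approach $\bar\mu$ as $t\to0$ and then $\delta\to0$. ∎

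### B.3 Stability of traps

*Proof of Proposition 3.* Write $\nu^*=\sum_iw_i\delta_{x_i}$ and $f^*=f_{\mu^*,\nu^*}\ne0$. Choose $c\in(0,L]$ and disjoint closed balls $O_i$, with centres $x_i$ and radius $r$, on which $\nabla^2f^*\succeq2cI$. Then $f^*\ge f^*(x_i)$ on $O_i$. Choose $0<\theta<\|f^*\|_{\mathcal H}/2$ so that $\|f-f^*\|_{\mathcal H}\le\theta$ implies $\nabla^2f\succeq cI$ on $O_i$ and $|\nabla f(x_i)|<cr$.

For such a witness $f$, the field $-\nabla f$ points strictly inward on $\partial O_i$. Since $\|\nabla^2f\|\le2L$ and $\gamma\le2/(3L)$, the map $x\mapsto x-\gamma\nabla f(x)$ is $(1-\gamma c)$-Lipschitz on $O_i$. It moves the centre by less than $\gamma cr$, so it maps $O_i$ into itself. Thus no mass leaves any $O_i$ while the witness is within $\theta$ of $f^*$.

For $0<\epsilon<\min_iw_i$, consider the open set of pairs $(\nu_0,\mu)$ such that
$$\nu_0(\operatorname{int}O_i)>w_i-\epsilon\ \ \forall i,\qquad \mathrm{MMD}(\mu,\mu^*)<\epsilon,\qquad \|f_{\mu,\nu_0}\|_{\mathcal H}^2<\|f^*\|_{\mathcal H}^2+\epsilon.$$
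It contains $(\nu^*,\mu^*)$. Let $\nu$ be any distribution with $\nu(O_i)\ge w_i-\epsilon$ for all $i$ and $\mathcal F(\nu)\le\mathcal F(\nu_0)$, and let $f=f_{\mu,\nu}$. Since $f^*$ is bounded and is minimized on $O_i$ at $x_i$,
$$\langle f^*,f-f^*\rangle_{\mathcal H}=\int f^*d(\nu-\nu^*)-\int f^*d(\mu-\mu^*)\ge-C\epsilon,$$
where $C$ depends only on the trap. For small $\epsilon$ it follows that
$$\|f-f^*\|_{\mathcal H}^2=\|f\|_{\mathcal H}^2-\|f^*\|_{\mathcal H}^2-2\langle f^*,f-f^*\rangle_{\mathcal H}\le(1+2C)\epsilon\le\theta^2/4.\tag{9}$$

The loss is non-increasing, so (9) holds at every step of (2) by induction. For (1), it holds at time zero and up to the first time at which $\|f_{\mu,\nu_t}-f^*\|_{\mathcal H}=\theta$. By continuity there is no such time. In both cases the MMD stays above $\|f^*\|_{\mathcal H}/2$. ∎

*Proof of Theorem 4.* The set of robustly trapped pairs is open by definition. By Propositions 2 and 3, its closure contains every pair $(\bar\mu,\bar\mu)$. Smooth positive densities are dense, which proves part 1.

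Let $\mathcal U_j$ be the set of targets $\mu$ for which some robustly trapped pair $(\nu_0,\mu)$ has $W_2(\nu_0,\mu)<1/j$. It is the projection of an open set, and it is dense by part 1. The same holds without the constraint on $W_2$, which proves part 2. Since $\mathcal P_2(\mathcal X)$ is complete, $\bigcap_j\mathcal U_j$ is a dense $G_\delta$ by Baire's theorem. This proves part 3. ∎

## C Convergence of the noisy scheme

### C.1 Preliminaries

We fix $B$ and drop it from the notation. Constants $C$ depend only on $d$. The function $\rho$ is the product over the coordinates of $\sin^2(\pi Bt)/(B\sin^2\pi t)$, which is at most $1/(4Bt^2)$ for $|t|\le\frac12$. It follows that
$$\rho\ge0,\qquad\int\rho=1,\qquad\rho(0)=B^d,\qquad\int|z|\rho(z)\,dz\le CB^{-1/2}.$$
The inequality $\sin^22x\le4\sin^2x$ also gives $\rho_{2B}\le2^d\rho_B$.

For a finite signed measure $\sigma$, let
$$\|\sigma\|_\rho^2=\iint\rho(x-y)\,d\sigma(x)\,d\sigma(y)=\sum_\xi\rho[\xi]\,|\sigma[\xi]|^2,$$
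and define $\|\sigma\|_K$ in the same way. Then $\|\sigma\|_K\le\|\sigma\|_\rho\le\|\sigma\|_2$. For probability distributions $\nu,\nu'$ and any $J\ge1$,
$$W_1(\nu,\nu')\le\|\nu-\nu'\|_K+CB^{-1/2},\tag{10}$$
$$\|\nu-\nu'\|_K^2\le CJ^dW_1(\nu,\nu')^2+J^{-2}\|\nu-\nu'\|_\rho^2.\tag{11}$$
For (10), replace a 1-Lipschitz test function $\psi$ by $\rho*\psi$, and apply Cauchy–Schwarz in Fourier space with $\|\nabla\psi\|_2\le1$. For (11), split the sum at $|\xi|=J$ and use $|(\nu-\nu')[\xi]|\le2\pi|\xi|W_1(\nu,\nu')$.

Define
$$\phi_\nu=K*(\nu-\hat\mu),\qquad \mathcal E(\nu)=\tfrac12\|\nu-\hat\mu\|_K^2,\qquad v(x,z;\nu)=A\,\nabla f_{\hat\mu,\nu}(x+z).$$
By (5), $\mathbb E\,v(x,Z;\nu)=\nabla\phi_\nu(x)$. We have $\|K\|_{C^3}\le CB^{d+1}$ and $|\nabla\eta|\le CB$. We can therefore fix $C_0$ so that:

- $|v|\le\Lambda$, and $|v(x,z;\nu)-v(x',z;\nu')|\le\Lambda(|x-x'|+W_1(\nu,\nu'))$;
- $K$, $\phi_\nu$ and their derivatives up to order three have norm at most $\Lambda$;
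- $|\nabla\log\eta|\le\Lambda$.

In particular $0\le\mathcal E\le\Lambda$. The scheme (6) reads $X_{n+1}^i=X_n^i-s\,v_n^i$, with $s=\Lambda^{-260}$ and $v_n^i=v(X_n^i,Z_n^i;\hat\nu_n)$. Write $\phi_n=\phi_{\hat\nu_n}$ and $G_n=\mathbb E\int|\nabla\phi_n|^2d\hat\nu_n$.

The gradient of $\mathcal E$ in the $i$-th position is $N^{-1}\nabla\phi_n(X_n^i)$. Each particle moves by at most $s\Lambda$, so the second derivative of $\mathcal E$ along one step is at most $3\Lambda^3s^2$. Hence
$$\mathbb E\,\mathcal E(\hat\nu_{n+1})\le\mathbb E\,\mathcal E(\hat\nu_n)-sG_n+2\Lambda^3s^2.\tag{12}$$

### C.2 Configurations with little negative curvature

Set
$$I(\nu)=\int(-\Delta\phi_\nu)_+\,d\nu=\int\big(\rho*(\nu-\hat\mu)\big)_+\,d\nu.$$

**Lemma 9.** *Let $g$ be a Lipschitz probability density and $R=1+\operatorname{Lip}g$. For every probability distribution $\nu$, we have $\|\nu\|_\rho\le\|\hat\mu\|_\rho+I(\nu)^{1/2}$ and*
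$$W_1(\nu,g)^4\le C\omega,\qquad\text{where }\ \omega=I(\nu)+\|\hat\mu-g\|_\rho\|\nu\|_\rho+RB^{-1/2}.$$

*Proof.* The first claim follows from $\|\nu\|_\rho^2\le I(\nu)+\|\hat\mu\|_\rho\|\nu\|_\rho$. For the second we may assume $\omega\le1$. Put $a=\sqrt\omega$ and $w=(g+a)^{-1/2}$.

Since $\rho\ge0$ and $2w(x)w(y)\le w(x)^2+w(y)^2$, we have $\|w\nu\|_\rho^2\le\int w^2(\rho*\nu)\,d\nu$. Split $\nu=(\nu-\hat\mu)+(\hat\mu-g)+g$ inside the convolution. Using $w^2\le1/a$, $\|w^2\nu\|_\rho\le\|\nu\|_\rho/a$ and $\rho*g\le g+CRB^{-1/2}$, we obtain
$$\|w\nu\|_\rho^2\le1+C\omega/a=1+Ca.$$

Now let $\psi$ be 1-Lipschitz with $\psi(0)=0$, and put $\chi=(1+\sqrt a\,\psi)\sqrt{g+a}$. Since $\|g\|_\infty\le CR$, we have $\operatorname{Lip}\chi\le CR/\sqrt a$. Therefore $w\,|\rho*\chi-\chi|\le CRB^{-1/2}/a\le Ca$. Expanding $\|w\nu-\chi\|_\rho^2\ge0$ gives
$$\|w\nu\|_\rho^2\ge2\int w\,(\rho*\chi)\,d\nu-\|\chi\|_2^2\ge1+2\sqrt a\Big(\int\psi\,d\nu-\int\psi g\Big)-Ca.$$
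Comparing the two bounds and taking the supremum over $\psi$ gives $W_1(\nu,g)\le C\sqrt a$. ∎

### C.3 The noise detects negative curvature

**Lemma 10.** *Let $N\ge\Lambda^{110}$ and $m=\Lambda^{277}$. If $\frac1m\sum_{n=n_1}^{n_1+m-1}G_n\le3\Lambda^5s$, then $\mathbb E\,I(\hat\nu_{n_1})\le C/\Lambda$.*

*Proof.* Relabel time so that $n_1=0$, and put $T=ms=\Lambda^{17}$. Let $\mathbb E_0$ denote expectation given $\hat\mu$ and the positions at time 0. Let $\overline{\mathbb E}$ denote full expectation combined with the average over $i$. Let $-\lambda_i$ be the smallest eigenvalue of $H_i=\nabla^2\phi_0(X_0^i)$, with unit eigenvector $e_i$. Since $-\operatorname{tr}H_i\le d\lambda_i$, it suffices to prove
$$\overline{\mathbb E}\,(\lambda_i)_+^3\le C\Lambda^{-3}.\tag{13}$$
We correlate each particle with its own noise. Negative curvature makes this correlation grow, which forces a large gradient.

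*Step 1: the noise.* Define
$$\zeta_n^i=e_i\cdot\big(\nabla\phi_0(X_0^i)-v(X_0^i,Z_n^i;\hat\nu_0)\big),\qquad S_n^i=\sum_{l<n}\zeta_l^i.$$
Under $\mathbb E_0$, the $\zeta_n^i$ are independent, centred and bounded by $2\Lambda$. For $n\le m$ we thus have
$$\mathbb E_0(S_n^i)^2\le4\Lambda^2m,\qquad\big(\mathbb E_0(S_n^i)^4\big)^{1/4}\le C\Lambda\sqrt m\le C\Lambda^{140}.$$
Let $\sigma_i^2=\mathbb E_0(\zeta_0^i)^2$. Differentiate $\nabla\phi_0(x)=A\int\nabla f_{\hat\mu,\hat\nu_0}(y)\eta(y-x)\,dy$ in $x$, and use $\mathbb E\,\nabla\log\eta(Z)=0$. This gives $-\lambda_i=\mathbb E_0[\zeta_0^i\;e_i\cdot\nabla\log\eta(Z_0^i)]$. By Cauchy–Schwarz,
$$\sigma_i^2\ge\lambda_i^2/\Lambda^2.\tag{14}$$

*Step 2: displacements.* Let $D_n^i=-s\sum_{l<n}v_l^i$, $\bar D_n=\frac1N\sum_j|D_n^j|$ and $\delta_n^i=|D_n^i|+\bar D_n$. Splitting $D_n^i$ into its drift and a martingale, we get for $n\le m$
$$\overline{\mathbb E}\,(\delta_n^i)^2\le C(T^2\Lambda^5s+T\Lambda^2s)\le C\Lambda^{-220}.\tag{15}$$

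*Step 3: two correlations.* Set
$$c_n^i=\mathbb E_0\big[(e_i\cdot D_n^i)S_n^i\big],\qquad b_n^i=-\mathbb E_0\big[(e_i\cdot\nabla\phi_n(X_n^i))S_n^i\big].$$
By Cauchy–Schwarz and the hypothesis,
$$\overline{\mathbb E}\,\frac1m\sum_{n<m}|b_n^i|\le(3\Lambda^5s)^{1/2}(4\Lambda^2m)^{1/2}\le C\Lambda^{12}.\tag{16}$$
We claim that
$$c_{n+1}^i=c_n^i+s(b_n^i+\sigma_i^2+\tilde r_n^i),\qquad b_n^i=\lambda_ic_n^i+r_n^i,\qquad\overline{\mathbb E}\,(|r_n^i|+|\tilde r_n^i|)\le C\Lambda^{-24}.\tag{17}$$

Expanding the product that defines $c_{n+1}^i$ gives the first identity, with
$$\tilde r_n^i=-\mathbb E_0\big[e_i\cdot\big(v_n^i-v(X_0^i,Z_n^i;\hat\nu_0)\big)\,\zeta_n^i\big].$$
The Lipschitz bound on $v$ gives $|\tilde r_n^i|\le2\Lambda^2\,\mathbb E_0\delta_n^i$, which is small enough by (15).

For the second identity, write
$$\nabla\phi_n(X_n^i)=\nabla\phi_0(X_0^i)+H_iD_n^i+\nabla(\phi_n-\phi_0)(X_0^i)+Q_n^i.$$
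The first term is uncorrelated with $S_n^i$ under $\mathbb E_0$, and the second produces $\lambda_ic_n^i$. The gradient and Hessian of $\phi_n-\phi_0$ are bounded by $\Lambda\bar D_n$. Together with Taylor's formula for $\phi_0$, this gives
$$|Q_n^i|\le C\Lambda\min\big(\delta_n^i,(\delta_n^i)^2\big)\le C\Lambda(\delta_n^i)^{3/2}.$$
By Hölder's inequality, $\overline{\mathbb E}\,|Q_n^i||S_n^i|\le C\Lambda\cdot\Lambda^{-165}\cdot\Lambda^{140}=C\Lambda^{-24}$.

It remains to treat the third term, which is the collective response of the particles. Let $\mathcal H_K$ be the RKHS of $K$, and let $u_i\in\mathcal H_K$ represent the functional $h\mapsto e_i\cdot\nabla h(X_0^i)$. Then $\|u_i\|_{\mathcal H_K}\le\sqrt\Lambda$ and $\|\phi_n-\phi_0\|_{\mathcal H_K}\le\sqrt\Lambda\,\bar D_n$. For suitable signs $\epsilon_i$, determined at time 0,
$$\frac1N\sum_i\Big|\mathbb E_0\big[e_i\cdot\nabla(\phi_n-\phi_0)(X_0^i)\,S_n^i\big]\Big|=\mathbb E_0\Big\langle\phi_n-\phi_0,\ \frac1N\sum_i\epsilon_iS_n^iu_i\Big\rangle_{\mathcal H_K}.$$
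The $S_n^i$ are conditionally independent and centred, so the last sum has mean square norm at most $4\Lambda^3m/N$. By Cauchy–Schwarz and (15), the expectation of the display is at most $C\Lambda\cdot\Lambda^{-110}\cdot\Lambda^{140}N^{-1/2}\le C\Lambda^{-24}$. This proves (17).

*Step 4: growth of the correlation.* Let $R_i=s\sum_{n<m}(|r_n^i|+|\tilde r_n^i|)$, so that $\overline{\mathbb E}R_i\le C\Lambda^{-7}$. Fix $i$ with $\lambda_i>0$, and recall that $\lambda_i\le\Lambda$.

If $2\lambda_iR_i>\sigma_i^2$, then (14) gives $\lambda_i\le2\Lambda^2R_i$, and so $\lambda_i^3\le2\Lambda^4R_i$.

Otherwise, (17) and $c_0^i=0$ give by induction
$$c_n^i\ge\tfrac12ns\,\sigma_i^2-s\sum_{l<n}(|r_l^i|+|\tilde r_l^i|).$$
Indeed, this bound implies $\lambda_ic_n^i\ge-\lambda_iR_i\ge-\sigma_i^2/2$, which is what the next step needs. Averaging $b_n^i=\lambda_ic_n^i+r_n^i$ over $n<m$, we obtain
$$\frac1m\sum_{n<m}b_n^i\ge\frac T8\lambda_i\sigma_i^2-2\Lambda R_i\ge\frac{\Lambda^{15}}8\lambda_i^3-2\Lambda R_i.$$

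In both cases,
$$\lambda_i^3\le C\Lambda^{-15}\,\frac1m\sum_{n<m}|b_n^i|+C\Lambda^4R_i.$$
Taking $\overline{\mathbb E}$ and using (16) proves (13). ∎

### C.4 The sample-based scheme

*Proof of Theorem 7.* We may assume $\varepsilon_\mu(B)<1$. Take a Lipschitz density $g$, and put
$$q=\|g\|_2,\qquad R=1+\operatorname{Lip}g,\qquad\theta=q\|\mu-g\|_2+RB^{-1/2}.$$
Then $1\le q\le CR$, and only densities with $\theta\le1$ matter in the infimum. We have $\mathbb E\|\hat\mu-\mu\|_\rho^2\le\rho(0)/M\le1/B$. Hence $\mathbb E\|\hat\mu-g\|_\rho^2\le C\theta^2/q^2$.

Sum (12) over the last $n(B)=s^{-2}\Lambda^{-4}$ iterations before time $n$. The error terms total $2/\Lambda$, and $\mathcal E\le\Lambda$. The average of $G_l$ over these iterations is therefore at most $3\Lambda^5s$. Divide them into blocks of length $\Lambda^{277}$. Some block satisfies the hypothesis of Lemma 10. Let $n_1$ be its first index, which is deterministic, and write $\nu=\hat\nu_{n_1}$.

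Then $\mathbb E\,I(\nu)\le C/\Lambda\le C\theta$. Lemma 9 and Cauchy–Schwarz give
$$\mathbb E\|\nu\|_\rho^2\le Cq^2,\qquad\mathbb E\,W_1(\nu,g)^4\le C\theta.$$
Apply (11) with $J=\theta^{-1/(2d+4)}$:
$$\mathbb E\,\mathcal E(\nu)\le\mathbb E\|\nu-g\|_K^2+\mathbb E\|\hat\mu-g\|_K^2\le C\big(J^d\theta^{1/2}+J^{-2}q^2+\theta^2\big)\le Cq^2\theta^{1/(d+2)}.$$
By (12), the expected energy rises by at most $2/\Lambda\le2\theta$ between times $n_1$ and $n$. Taking the infimum over $g$, we get
$$\mathbb E\,\mathcal E(\hat\nu_n)\le C\varepsilon_\mu(B)^2.\tag{18}$$
Finally, (10) gives $W_1(\hat\nu_n,\mu)\le\sqrt{2\mathcal E(\hat\nu_n)}+\|\hat\mu-\mu\|_\rho+CB^{-1/2}$. The theorem follows because $B^{-1/2}\le\varepsilon_\mu(B)$. ∎

### C.5 The population scheme

*Proof of Theorem 5.* Take $\hat\mu=\mu$, and write $\mathcal E_B$ for the energy of stage $B$.

*One stage.* Draw $N$ independent particles from the distribution at the start of the stage. Couple (6) with $N$ independent copies of (3) that use the same initial points and noise, and let $\bar\nu_n$ be the empirical distribution of these copies. The expected mean distance $u_n$ between coupled particles satisfies $u_0=0$ and
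$$u_{n+1}\le(1+2s\Lambda)u_n+s\Lambda\,\mathbb E\,W_1(\bar\nu_n,\nu_n).$$
By the law of large numbers, $\mathbb E\,W_1(\hat\nu_n,\nu_n)\to0$ as $N\to\infty$, for each fixed $n$. The energy is bounded and weakly continuous, so we may pass to the limit in (12) and (18). Thus $\mathcal E_B$ rises by at most $2/\Lambda_B$ during stage $B$. Once $\varepsilon_\mu(B)<1$, it is at most $C\varepsilon_\mu(B)^2$ at the end of that stage.

*Changing stage.* Let $\sigma=\nu-\mu$ for a probability distribution $\nu$. Since $\rho_B[\xi]\ge2^{-d}$ for $|\xi|_\infty\le B/2$,
$$\|\sigma\|_{K_{2B}}^2\le2^d\|\sigma\|_{K_B}^2+CB^{-2}\|\sigma\|_{\rho_{2B}}^2.$$
Since $\nu\ge0$ and $\rho_{2B}\le2^d\rho_B$,
$$\|\sigma\|_{\rho_{2B}}\le2^{d/2}\|\nu\|_{\rho_B}+\|\mu\|_2\le C\big(B\|\sigma\|_{K_B}+\|\mu\|_2\big).$$
Hence $\mathcal E_{2B}(\nu)\le C\big(\mathcal E_B(\nu)+B^{-2}\|\mu\|_2^2\big)$. Combining these bounds with (10), we find that for large $B$, at every iteration of stage $2B$,
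$$W_1(\nu_n,\mu)\le C\big(\varepsilon_\mu(B)+\|\mu\|_2/B\big).$$
This tends to zero, and it does so as a power of $B$ if $\mu\in H^\tau$.

*Rates.* If $\kappa[\xi]$ has a polynomial lower bound, then $\Lambda_B$ is polynomially bounded in $B$, and so is the total number of iterations up to the end of stage $2B$. For the Gaussian kernel that number is $e^{O(B^2)}$. Solving for $B$ in terms of $n$ gives the two rates. ∎

*Proof of Proposition 6.* Both $\nu_0$ and $\mu$ are invariant under translations by $(j^{-1}\mathbb Z/\mathbb Z)\times\mathbb T^{d-1}$. If $\nu_n$ is invariant, so is its witness, and the update (3) commutes with these translations. By induction every $\nu_n$ is invariant. The witness therefore contains only the frequencies $(lj,0,\dots,0)$, and
$$|\nabla f_{\mu,\nu_n}|\le8\pi\sum_{l\ge1}lj\,\kappa[(lj,0,\dots,0)].$$
This bounds the length of each step. Testing against $\cos(2\pi jx_1)/(2\pi j)$ gives $W_1(\nu_0,\mu)\ge1/(4\pi j^2)$, and the triangle inequality concludes. ∎
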